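# A complete and decidable logic of context-specific independence over semifields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Context-specific independence (CSI) can be interpreted in probability distributions, in database relations (teams), and more generally in distributions with weights from a positive commutative semifield. We determine which inferences are valid under all these interpretations, for variables with fixed finite outcome spaces. We extend the semi-graphoid axioms and reasoning by cases with rules for possibility, a form of intersection, and two rules that introduce auxiliary variables. No rule mentions weights. We prove that every Boolean algebra with an independence relation obeying the rules carries a semifield-valued measure that induces the relation. Hence the rules are complete for implication over all semifields, from arbitrary finite sets of premises. We then show that this implication problem is decidable, by deciding the quasi-identities of positive commutative semifields. Finally, one further rule schema in each case gives completeness for teams, for ranking functions and for probability distributions.

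## 1. Introduction

Conditional independence (CI) is the basis of graphical models, and much of the reasoning about it is done with the semi-graphoid axioms [1]. Many independencies hold only in a context. A commuter's travel time may depend on the traffic when she takes the bus, but not when she takes the metro. Such context-specific independence (CSI) was formalized by Boutilier et al. [2] and can be represented by labeled directed acyclic graphs (LDAGs) [3].

Corander et al. [4] began its logical study. They added reasoning by cases to the semi-graphoid axioms and asked for a complete axiomatization of the independencies implied by an LDAG. They also introduced CSI-atoms, whose contexts are formulas, into team semantics [5], and asked for general axioms and for decidable cases of the implication problem.

The statement about the commuter may thus concern probabilities, or the rows that occur in a table. It may also concern degrees of surprise, as in Spohn's ranking functions [6]. Semiring semantics [7, 8] covers these readings by varying the arithmetic of the weights. The semi-graphoid axioms are sound under each of them, while other rules depend on the arithmetic. This raises two questions. Which inferences are valid whatever the arithmetic? And can an independence relation obey all the common laws without coming from any arithmetic?

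In this article we answer both questions for CSI over variables with fixed finite outcome spaces. Section 2 defines the semantics, with weights in a positive commutative semifield. Section 3 gives a finite list of rule schemas. Two of them assert the existence of new variables: one may toss a coin, and one may resample a variable outside a context. In Section 4 we prove that every model of the rules comes from a semifield-valued measure (Theorem 9). The semifield is constructed from the independence relation alone. It follows that the rules are complete for implication over all semifields. Moreover, every extension by further rules is complete for the semifields in which those rules are valid (Theorem 14).

Completeness does not give an algorithm, since derivations may introduce any number of variables. In Section 5 we show that the problem is nevertheless decidable, and that counterexamples can always be found in an explicit family of semifields (Theorem 18). In Section 6 we obtain the logics of teams, ranking functions and probability distributions by adding one rule schema each (Theorem 20). The premises are arbitrary throughout, and zero weights are allowed.

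Among related work, the closest is that of Hannula [8]. For positive, multiplicatively cancellative semirings, he proves the semi-graphoid axioms sound and axiomatizes saturated CI together with functional dependence. Without bounds on the outcome spaces, probabilistic CI has no finite axiomatization by ordinary rules [9], and its implication problem is undecidable [10, 11]. Rules with new variables are used by Hannula and Kontinen [12] for relational independence and inclusion. They are also used for comparative probability, as in Ibeling et al. [13], who apply the Positivstellensatz to a probability logic with explicit arithmetic. We use that theorem in the same way in Section 6. Our resampling rule is related to the copy lemma [14] and to van Fraassen's conditional events [15].

The approaches to uncertainty in [16, 17, 18] start from degrees of belief or from an ordering of events, and we assume neither. For measures already given, it is known that independence determines a non-atomic probability [19] and interprets arithmetic [20]. Our decision procedure rests on a theorem of Handelman [21] and follows the use of initial forms in [22, 23]. Fritz [24] tests inequalities in preordered semirings against real, tropical and dual-number semifields. Theorem 17 is in the same spirit, but gives an exact criterion for implications between equations.

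## 2. Context-specific independence over semifields

### 2.1. Semifields

**Definition 1 (Semifield).** A *semifield* is a commutative semiring $K$ in which $K^\times=K\setminus\{0\}$ is a multiplicative group and is closed under addition.

Thus all our semifields are positive, and fields are excluded. The basic examples are $\mathbb R_{\ge0}$, the Boolean semifield $\mathbb B$, and the tropical semifield $\mathbb T=(\mathbb Z\cup\{\infty\},\min,+)$, which contains a copy of $\mathbb B$. In any semifield a positive integer $N$ denotes the invertible element $1+\dots+1$. We also need the following examples.

**Definition 2 (Floating-point semifield).** Let $R$ be a finite-dimensional commutative local $\mathbb R$-algebra with residue map $\varepsilon:R\to\mathbb R$, and let $t\in\ker\varepsilon$. The semifield $\mathbb F(R,t)$ consists of $0$ and the pairs $(u,k)\in R\times\mathbb Z$ with $\varepsilon(u)>0$, where
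$$(u,k)(v,l)=(uv,k+l),\qquad (u,k)+(v,l)=(t^{k-j}u+t^{l-j}v,\ j),\quad j=\min(k,l).$$

One may think of $(u,k)$ as $ut^k$, with mantissa $u$ and exponent $k$.

### 2.2. Statements and implication

Every variable has a fixed non-empty finite outcome space, and countably many variables are available for each space. A *term* is a function of finitely many variables with a specified finite value set. All these finite sets are taken from one countable universe.

We write $X,Y,Z,\dots$ for terms, $XY$ for a pair, and $*$ for a term with one value. A *context* is a truth-valued term, written as a formula.

**Definition 3 (Statements).** The statements are $\Box\phi$ ("$\phi$ is certain"), $\Diamond\phi$ ("$\phi$ is possible"), and the *CSI-atoms* $X\perp Y\mid\phi,Z$. We omit $\phi$ if it is $\top$, and $Z$ if it is $*$. A context written to the left of the bar stands for its truth value.

A *$K$-distribution* is a function $P$ from the joint outcomes of finitely many variables to $K$, with sum $1$. Weights of contexts are obtained by summation.

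**Definition 4 (Satisfaction).** $P$ satisfies $\Box\phi$ if $P(\neg\phi)=0$, and $\Diamond\phi$ if $P(\phi)\ne0$. It satisfies $X\perp Y\mid\phi,Z$ if, for every $z$, the matrix $m_{xy}=P(\phi,X=x,Y=y,Z=z)$ obeys
$$m_{xy}m_{x'y'}=m_{xy'}m_{x'y}\quad\text{for all }x,x',y,y'.\tag{1}$$
For a finite set $\Sigma\cup\{\tau\}$ of statements, $\Sigma\models_K\tau$ means that every $K$-distribution satisfying $\Sigma$ satisfies $\tau$.

Summing (1) over $x',y'$ gives the usual product rule. Hence (1) is equivalent to a factorization $m_{xy}=u_xv_y$, and to proportionality of the non-zero columns.

For $K=\mathbb R_{\ge0}$ the atoms include the CI and CSI statements of [4]. A $\mathbb B$-distribution is a non-empty team, and we obtain the CSI-atoms of [4, Definition 24] over any fixed finite structure. The $\mathbb T$-distributions are the ranking functions.

Every positive, multiplicatively cancellative semiring embeds in a semifield [8, Lemma 1]. Implication over all semifields is therefore the same as implication over all the semirings of that class, which includes $\mathbb N$ and the provenance polynomials.

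## 3. Axioms for context-specific independence

In this section we present the rules and prove them sound.

**Definition 5 (Basic rules).** The logical rules are:

- **Consequence:** $\Box\top$ and $\Diamond\top$ are axioms, and $\Box\phi,\Box\psi\Rightarrow\Box\chi$ whenever $\phi\wedge\psi$ entails $\chi$.
- **Contradiction:** $\Diamond\phi,\ \Box\neg\phi\Rightarrow\tau$, for any $\tau$.
- **Replacement:** $X\perp Y\mid\phi$, $\Box(\phi\leftrightarrow\psi)$ and $\Box(\phi\to Y=Y')$ $\Rightarrow X\perp Y'\mid\psi$.

The semi-graphoid axioms and reasoning by cases are:

1. **Triviality:** $X\perp *\mid\phi$.
2. **Symmetry:** $X\perp Y\mid\phi\Rightarrow Y\perp X\mid\phi$.
3. **Decomposition:** $X\perp Y\mid\phi\Rightarrow X\perp f(Y)\mid\phi$.
4. **Weak Union:** $X\perp YZ\mid\phi\Rightarrow X\perp Y\mid\phi,Z$.
5. **Contraction:** $X\perp Y\mid\phi,Z$ and $X\perp Z\mid\phi\Rightarrow X\perp YZ\mid\phi$.
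6. **RC:** $X\perp Y\mid\phi,Z$ yields each of the atoms $X\perp Y\mid\phi\wedge Z=z$, and follows from all of them together.

To these we add:

7. **Support:** $X\perp Y\mid\phi$, $\Diamond(\phi\wedge X=x)$ and $\Diamond(\phi\wedge Y=y)$ $\Rightarrow\Diamond(\phi\wedge X=x\wedge Y=y)$.
8. **Overlap:** $X\perp Y\mid Y\in B$, $X\perp Y\mid Y\in C$ and $\Diamond(Y\in B\cap C)$ $\Rightarrow X\perp Y\mid Y\in B\cup C$.
9. **Coin:** given $W$, introduce a new binary variable $S$ with $S\perp W$, $\Diamond(S=0)$ and $\Diamond(S=1)$.
10. **Resampling:** given $X$, $W$ and $\phi$, introduce a new variable $X'$ with the value set of $X$ and with
$$\Box(\phi\to X'=X),\qquad X'\perp\phi,\qquad X'\perp W\mid\neg\phi.$$

Resampling keeps $X$ when $\phi$ holds. Otherwise it draws a fresh value, distributed as $X$ is in the context $\phi$.

An *additional rule* is a pair $(\Sigma',\tau')$ with $\Sigma'$ finite. It may be used with terms substituted for its variables, respecting value sets. It is *valid in $K$* if $\Sigma'\models_K\tau'$.

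**Definition 6 (Derivation).** Let $\Theta$ be a set of additional rules. We write $\Sigma\vdash_\Theta\tau$ if there is a finite tree of finite sets of statements, with root $\Sigma$ and with $\tau$ in every leaf, in which each inner node $\Gamma$ has either

- one child, obtained by adding the conclusions of a rule whose premises lie in $\Gamma$, or
- the two children $\Gamma\cup\{\Diamond\phi\}$ and $\Gamma\cup\{\Box\neg\phi\}$, for some $\phi$.

A new variable must not occur in $\Gamma$, in $\tau$, or in the given terms of the rule. We write $\vdash$ for $\vdash_\emptyset$.

**Example 1.** Overlap is a form of the intersection axiom that tolerates zeros. Suppose that $X\perp Y\mid Z$ and $X\perp Z\mid Y$, and that all values of $YZ$ are possible. By RC, Decomposition and Replacement, $X$ is independent of $YZ$ on every row and every column of the table of these values. Overlap joins each column to one fixed row, and gives $X\perp YZ$.

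**Proposition 7 (Soundness).** *If $\Sigma\vdash_\Theta\tau$ and the rules in $\Theta$ are valid in $K$, then $\Sigma\models_K\tau$.*

PROOF. It suffices to show that a distribution satisfying a node can be extended to satisfy one of its children. Variables that first appear without being introduced by rule 9 or 10 are made constant.

The logical rules and rules 1–4, 6 and 7 are immediate from the factorized form of (1). For Contraction, write $P(\phi,x,z)=u_xv_z$. When $P(\phi,z)\neq0$ we have
$$P(\phi,x,y,z)=u_x\cdot v_zP(\phi,y,z)/P(\phi,z),$$
and otherwise the left side is $0$. This is the required factorization. For Overlap, two families of proportional columns have a non-zero member in common.

For Coin, give each value of $S$ weight $(1+1)^{-1}$, independently of the old variables. For Resampling, let $X'$ be constant if $P(\phi)=0$. Otherwise put $X'=X$ on $\phi$. On every outcome outside $\phi$, give $X'=x$ the conditional weight $P(\phi,x)/P(\phi)$.

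For an additional rule, apply its validity to the joint distribution of the substituted terms. □

## 4. Representation and completeness

In this section we construct a semifield from an arbitrary model of the rules. We first define what it means for two variables to have the same law. We then show that the laws of binary variables can be added and multiplied.

### 4.1. Independence algebras

Let $\mathcal A$ be a Boolean algebra with $0\ne1$. Its elements are called *events*, and we write $cd$ for meet and $\bar c$ for complement. A *variable over $\mathcal A$* is a finite family of pairwise disjoint events $[X=x]$ with join $1$. Some of them may be $0$. Pairs, functions of variables and piecewise definitions have their obvious meaning. An event used as a variable stands for its indicator.

**Definition 8 (Independence algebra).** An *independence algebra* is such an $\mathcal A$ with a relation $X\perp Y\mid c$ that satisfies Replacement and rules 1–10. Here $\Box c$ means $c=1$ and $\Diamond c$ means $c\ne0$. The RC-rule defines conditioning on a variable, and rules 9 and 10 assert that suitable variables exist over $\mathcal A$.

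**Theorem 9 (Representation).** *For every independence algebra $\mathcal A$ there are a semifield $K$ and a finitely additive map $\mu:\mathcal A\to K$ such that:*

1. *$\mu(1)=1$, and $\mu(c)=0$ if and only if $c=0$;*
2. *$X\perp Y\mid c$ if and only if the matrix $\mu(c[X=x][Y=y])$ obeys (1);*
3. *every $K$-distribution on a finite set is the $\mu$-distribution of a variable over $\mathcal A$.*

Fix an independence algebra. We say that $Y$ *determines* $Y'$ *on* $c$ if $Y'=f(Y)$ on $c$ for some $f$. We use the following facts, the first often without mention.

**(F1)** $X\perp Y\mid c$ holds if $Y$ is constant on $c$. It is preserved when either variable is replaced by one that it determines on $c$.

**(F2)** If $X\perp Y\mid c$ and $Y$ determines the event $d$ on $c$, then $X\perp Y\mid cd$.

**(F3)** For every $W$ there is a *die* $S\perp W$ with any prescribed number of values, all non-zero. Suppose that $W$ determines $X$, $Y$ and $c\ne0$. Then $c[S=i]\ne0$ for all $i$, and $X\perp S\mid c$. Moreover, $X\perp Y\mid c$ implies $X\perp YS\mid c$.

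Fact (F1) follows from rules 1–3 and Replacement. For (F2), apply Weak Union and RC to $X\perp(Y,d)\mid c$.

For (F3), let $S\perp W$ have only non-zero values, and take a coin $S'\perp WS$. Weak Union and Contraction give $SS'\perp W$, and all values of $SS'$ are non-zero by Support. Repeating this and merging values yields a die $S$. Support gives $c[S=i]\ne0$. By (F2) we have $S\perp XY\mid c$, and hence both $X\perp S\mid c$ and $X\perp S\mid c,Y$. The last claim follows by Contraction.

### 4.2. Laws

Consider pairs $(X|c)$ with $c\ne0$.

**Definition 10 (Law).** The pair $(Y|d)$ is a *part* of $(X|c)$ if $X$ and $Y$ have the same value set, $d\le c$, $Y=X$ on $d$, and $X\perp d\mid c$. The *law* $L(X|c)$ is the class of $(X|c)$ under the equivalence relation generated by "is a part of".

The first lemma shows that long chains of parts do not identify too much.

**Lemma 11.** *For disjoint non-zero events $c$ and $d$, we have $L(X|c)=L(X|d)$ if and only if $X\perp c\mid c\vee d$.*

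PROOF. If the independence holds, then both pairs are parts of $(X|c\vee d)$.

Conversely, let $(X_0|c_0),\dots,(X_m|c_m)$ be a chain from $(X|c)$ to $(X|d)$ in which, of any two neighbours, one is a part of the other. Take a die $S$ with values $0,\dots,m$ that is independent of the tuple of all $X_i$ and $c_i$. The events $e_i=c_i[S=i]$ are non-zero and pairwise disjoint. Put $M=X_i$ and $T=i$ on $e_i$. Elsewhere let $M=X$ and give $T$ an extra value.

Suppose that $(X_j|c_j)$ is a part of its neighbour $(X_i|c_i)$. By (F3), $X_i\perp(c_j,S)\mid c_i$. By (F2) this persists on $e_i\vee e_j$, where $M=X_i$ and $T=S$. Thus $M\perp T\mid T\in\{i,j\}$. Overlap along the chain gives $M\perp T\mid T\in\{0,\dots,m\}$. Restricting by (F2), we obtain $X\perp T\mid e_0\vee e_m$.

Now let $U=(c,d,S)$. On $e_0\vee e_m$ the variable $T$ determines $U$, so $X\perp U\mid e_0\vee e_m$. By (F3) we also have $X\perp U\mid c$ and $X\perp U\mid d$. All three contexts have the form $U\in B$. The first meets the other two and lies below their join. Two applications of Overlap give $X\perp U\mid c\vee d$, and the claim follows. □

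**Lemma 12.**

*(a) $X\perp Y\mid c$ if and only if the laws $L(X\,|\,c[Y=y])$, for $c[Y=y]\neq0$, are all equal. In that case they equal $L(X|c)$.*

*(b) Let $L(X|c)=L(Y|d)$, and let $B$ be a set of values. Then $c[X\in B]\ne0$ if and only if $d[Y\in B]\ne0$. In that case, for every $f$,*
$$L(f(X)\,|\,c[X\in B])=L(f(Y)\,|\,d[Y\in B]).$$

*(c) For every law $\lambda$ and every $W$ there is $Y\perp W$ with $L(Y|1)=\lambda$.*

PROOF. (a) If $X\perp Y\mid c$, each of these pairs is a part of $(X|c)$. Conversely, we may assume by (F1) that $Y$ takes at least two values on $c$. Let $T=Y$ on $c$, with an extra value elsewhere. Lemma 11 gives $X\perp T\mid T\in\{y,y'\}$ for any two values taken on $c$. Overlap gives $X\perp T\mid c$.

(b) It suffices to treat the case where $(Y|d)$ is a part of $(X|c)$. Put $e=[X\in B]$. Since $e\perp d\mid c$, Support shows that $ce\ne0$ implies $de\ne0$. The converse is clear. By (F2), $X\perp d\mid ce$. Hence $(f(Y)|de)$ is a part of $(f(X)|ce)$.

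(c) Let $\lambda=L(X|c)$. Take a coin $s\perp(X,c)$ and put $e=cs$, so that $L(X|e)=\lambda$. Resampling gives $X'$ with
$$X'=X\text{ on }e,\qquad X'\perp e,\qquad X'\perp(W,s)\mid\bar e.$$
Since $0\neq\bar s\le\bar e$, part (a) gives $L(X'|\bar s)=L(X'|\bar e)=L(X'|e)=\lambda$. Also $X'\perp W\mid\bar s$ by (F2).

Resample again to obtain $Y$ with $Y=X'$ on $\bar s$, $Y\perp s$ and $Y\perp W\mid s$. Then $Y$ is independent of $W$ on both $s$ and $\bar s$. RC and Contraction give $Y\perp(W,s)$. Finally, $L(Y|1)=L(Y|\bar s)=\lambda$. □

### 4.3. The arithmetic of odds

For disjoint non-zero events $a$ and $b$, define the *odds*
$$[a:b]=L(a\,|\,a\vee b).$$
Let $H$ be the set of all odds. It is non-empty by the Coin rule. By Lemma 12(b), $r=[a:b]$ determines $r^{-1}:=[b:a]$. If a coin $s$ is independent of $(a,b)$, then (F3) gives
$$[as:bs]=[a:b].\tag{2}$$

**Lemma 13.**

*(a) Let $X$ and $Y$ have the same value set, and put $c_x=c[X=x]$ and $d_x=d[Y=x]$. Suppose that $c_x$ and $d_x$ are non-zero for the same values $x$, one of which is $o$. If $[c_x:c_o]=[d_x:d_o]$ for all the other such values, then $L(X|c)=L(Y|d)$.*

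*(b) For $r_1,\dots,r_m\in H$ there are pairwise disjoint non-zero events $a_\sigma$, $\sigma\in\{0,1\}^m$, such that $[a_\sigma:a_{\sigma'}]=r_i$ whenever $\sigma'$ arises from $\sigma$ by changing a $1$ in place $i$ to $0$.*

PROOF. (a) Take a coin $s\perp(X,Y,c,d)$ and replace $c,d$ by $cs,d\bar s$. By (F3) and (2), this changes neither the laws nor the odds. So we may assume $cd=0$.

Let $T=X$ on $c$ and $T=Y$ on $d$, with an extra value elsewhere. For $x\ne o$ with $c_x\neq0$, the indicator of $[T=x]$ has the same law on $c_x\vee c_o$ as on $d_x\vee d_o$. Lemma 11 and Symmetry give $c\perp T\mid T\in\{x,o\}$. Overlap now gives $c\perp T\mid c\vee d$. If there is no such $x$, this holds by (F1).

Let $M$ be $T$ with the extra value replaced by $o$. Then $(X|c)$ and $(Y|d)$ are both parts of $(M|c\vee d)$.

(b) By Lemma 12(c), choose binary variables $X_i$ with laws $r_i$, each independent of the tuple of the earlier ones. Each $X_i$ stays independent of the tuple $U$ of all the others as the list grows. Indeed, when $X_k$ is added, Weak Union gives $X_i\perp X_k\mid U$, and Contraction gives $X_i\perp X_kU$.

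Put $a_\sigma=[X_1\cdots X_m=\sigma]$. These events are non-zero by Lemma 12(b) and Support. They have the required odds by Lemma 12(a). □

PROOF OF THEOREM 9. For pairwise disjoint non-zero events $a,b,c$, define
$$[a:b]\cdot[b:c]=[a:c],\qquad [a:c]+[b:c]=[a\vee b:c].\tag{3}$$
Lemma 13(b) supplies such triples for any two given odds. For the product use $a_{11},a_{01},a_{00}$, and for the sum use $a_{10},a_{01},a_{00}$.

The results do not depend on the triple. By Lemma 13(a), the odds of two of the events against the third determine the law, on $a\vee b\vee c$, of the variable that tells which event occurs. By Lemma 12(b), this law determines the right-hand sides of (3).

We next check the semifield axioms, using Lemma 13(b). The two paths from $a_{11}$ to $a_{00}$ give $r_1r_2=r_2r_1$. The path $a_{111},a_{011},a_{001},a_{000}$ gives associativity of the product. If $r=[a:b]$ and $q=[b:c]$, then
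$$r(qq^{-1})=(rq)q^{-1}=[a:c][c:b]=r.$$
Thus $H$ is an abelian group.

Addition is commutative by (3). For the remaining laws, take disjoint events $a,b,d,c$ such that $a,b,d$ have prescribed odds against $c$. Both bracketings of $[a:c]+[b:c]+[d:c]$ equal $[a\vee b\vee d:c]$. Moreover,
$$([a:c]+[b:c])\,[c:d]=[a\vee b:d]=[a:d]+[b:d]=[a:c][c:d]+[b:c][c:d].$$
Hence $K=H\cup\{0\}$, with an adjoined zero, is a semifield.

To define the measure, put $\mu(0)=0$. For $a\neq0$ take a coin $s\perp a$ and put
$$\mu_s(a)=[as:\bar s]\,[\bar s:s].$$
Then $\mu_s(1)=1$. If $a,b$ are disjoint and non-zero and $s\perp(a,b)$, then (2) and (3) give
$$\mu_s(a\vee b)=\mu_s(a)+\mu_s(b),\qquad \mu_s(a)/\mu_s(b)=[a:b].\tag{4}$$
For $a\ne0,1$ it follows that $\mu_s(a)=r/(1+r)$ with $r=[a:\bar a]$. So $\mu(a)=\mu_s(a)$ does not depend on $s$. This proves additivity and claim 1.

By (4) and Lemmas 12(b) and 13(a), $L(X|c)=L(Y|d)$ holds exactly when the vectors $(\mu(c_x))_x$ and $(\mu(d_x))_x$ are proportional. Claim 2 now follows from Lemma 12(a).

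For claim 3, let $r_1,\dots,r_m$ be the non-zero weights of the given distribution. In Lemma 13(b), the events indexed by the unit vectors have measures proportional to $r_1,\dots,r_m$. On their join they define a variable with the given conditional distribution. Lemma 12(c) realizes its law on the event $1$. □

### 4.4. Completeness

**Theorem 14 (Completeness).** *Let $\Theta$ be any set of additional rules, and let $\Sigma\cup\{\tau\}$ be a finite set of statements. Then $\Sigma\vdash_\Theta\tau$ if and only if $\Sigma\models_K\tau$ for every semifield $K$ in which the rules of $\Theta$ are valid.*

PROOF. One direction is Proposition 7. Suppose that $\Sigma\nvdash_\Theta\tau$. List all contexts and all rule instances, each infinitely often. Starting from $\Sigma$, build an increasing sequence of finite sets from which $\tau$ is not derivable, as follows.

- At a context $\phi$, add one of $\Diamond\phi$ and $\Box\neg\phi$ so that $\tau$ remains underivable.
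- At a rule instance whose premises are present, add its conclusions, choosing a new variable where one is required.

The union $\Gamma$ omits $\tau$, is closed under the rules, and has witnesses for rules 9 and 10. For each $\phi$ it contains exactly one of $\Diamond\phi$ and $\Box\neg\phi$.

The contexts $\phi$ with $\Box\phi\in\Gamma$ form a proper filter. Let $\mathcal A$ be the Boolean algebra of contexts modulo this filter. Each term defines a variable over $\mathcal A$, and every variable over $\mathcal A$ arises in this way. By Replacement and Symmetry, membership in $\Gamma$ defines a relation $X\perp Y\mid c$ on $\mathcal A$. This makes $\mathcal A$ an independence algebra.

Take $K$ and $\mu$ from Theorem 9. A statement belongs to $\Gamma$ exactly when $\mu$ satisfies it. The $\mu$-distribution of the variables of $\Sigma\cup\{\tau\}$ therefore shows that $\Sigma\not\models_K\tau$.

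Finally, let $(\Sigma',\tau')\in\Theta$ and let $P$ be a $K$-distribution satisfying $\Sigma'$. By claim 3 of Theorem 9, $P$ is the joint $\mu$-distribution of some terms. The corresponding instance of $\Sigma'$ lies in $\Gamma$, and so does that of $\tau'$. Thus $P$ satisfies $\tau'$, and the rule is valid in $K$. □

## 5. Deciding the implication problem

In this section we show that $\vdash$ is decidable. We translate the problem into algebra and then solve the algebraic problem.

### 5.1. Independence and equations

A *quasi-identity* is an implication
$$f_1=g_1\wedge\dots\wedge f_m=g_m\ \Rightarrow\ f_0=g_0,\tag{5}$$
where all $f_i,g_i$ are non-zero polynomials in $\mathbb N[x]=\mathbb N[x_1,\dots,x_n]$. It *holds in $K$* if it is true for all values of the unknowns in $K^\times$.

**Lemma 15.** *Given $\Sigma$ and $\tau$ with $\Sigma\models_{\mathbb B}\tau$, one can compute finitely many quasi-identities such that, for every $K$, they all hold in $K$ if and only if $\Sigma\models_K\tau$.*

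PROOF. The map $K\to\mathbb B$ that sends $K^\times$ to $1$ is a homomorphism. Hence the support of a $K$-distribution satisfying $\Sigma$ is a team satisfying $\Sigma$, and therefore $\tau$.

For each such team, introduce an unknown for the weight of each of its members. The statements $\Box\phi$ and $\Diamond\phi$ depend only on the team. In every instance of (1) arising from $\Sigma\cup\{\tau\}$, the two sides are both zero or both non-zero as polynomials. Discard the instances $0=0$. For each remaining equation of $\tau$, form the quasi-identity whose premises are the equations of $\Sigma$. The equations are homogeneous, so normalization is immaterial. □

The translation can be reversed. Let $A,B,C,D$ be pairwise disjoint sets of values of a variable $U$. We write $AB\doteq CD$ for the atom
$$(U\in A\cup C)\perp(U\in A\cup D)\mid U\in A\cup B\cup C\cup D.$$
It says that $P(A)P(B)=P(C)P(D)$. For four possible values $a,b,c,d$, the atoms
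$$ab\doteq cd,\qquad ac\doteq bd,\qquad ad\doteq bc\tag{6}$$
say that the four weights are equal. Indeed, they force equal squares, and $p^2=q^2$ implies $p(p+q)=q(p+q)$.

**Lemma 16.** *For every quasi-identity there are $\Sigma$ and $\tau$ such that, for every $K$, it holds in $K$ if and only if $\Sigma\models_K\tau$.*

PROOF. Introduce unknowns for subterms, and express $x=1$ by $xx=x$. We may then assume that the premises have the forms $x+y=z$ and $xy=z$, and that the conclusion is $x=y$.

Let $U$ have four values $x^{(1)},\dots,x^{(4)}$ for each unknown $x$, and four for an extra symbol $o$. Let $\Sigma$ say that all values are possible and that each quadruple satisfies (6). Express the two kinds of premises by
$$\{x^{(1)},y^{(2)}\}\,o^{(1)}\doteq z^{(3)}o^{(2)}\qquad\text{and}\qquad x^{(1)}y^{(2)}\doteq z^{(3)}o^{(1)}.$$
Let $\tau$ be $x^{(1)}o^{(1)}\doteq y^{(2)}o^{(2)}$. The models of $\Sigma$ correspond to the solutions of the premises through $x=P(x^{(1)})/P(o^{(1)})$. □

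**Example 2.** The quasi-identity $x^2+y^2=2xy\Rightarrow x=y$ holds in $\mathbb R_{\ge0}$, $\mathbb B$ and $\mathbb T$. It fails in $\mathbb F(\mathbb R[\eta]/(\eta^2),0)$ at $x=(1+\eta,0)$, $y=(1,0)$. By Lemma 16, some CSI inference is valid for probabilities, teams and ranking functions, but not for all semifields. The three classical semantics are therefore not enough to test derivability.

### 5.2. Deciding quasi-identities

Fix a quasi-identity (5). After homogenizing with one more unknown, we may assume that all $f_i,g_i$ are forms of one degree. This does not change the semifields in which it holds. Put
$$d_i=\frac{f_i-g_i}{f_i+g_i}\in\mathbb Q(x),\qquad 0\le i\le m.$$
A *syzygy* is a vector $s=(s_0,\dots,s_m)$ over $\mathbb Q[x]$ with $\sum_is_id_i=0$.

For $w\in\mathbb Z^n$, the $w$-degree of a monomial $x^\alpha$ is $w\cdot\alpha$. For a non-zero polynomial or vector $s$, let $v_w(s)$ be the least $w$-degree of a monomial occurring in it. Let $\operatorname{in}_ws$ consist of the terms of that $w$-degree. Some entries of the vector $\operatorname{in}_ws$ may be zero. For fractions put $v_w(F/G)=v_w(F)-v_w(G)$. We use two known results.

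**(G)** *One can compute a finite set $\mathcal G$ of non-zero syzygies such that, for every $w$ and every non-zero syzygy $s'$, the vector $\operatorname{in}_ws'$ is a $\mathbb Q[x]$-linear combination of the vectors $\operatorname{in}_ws$ with $s\in\mathcal G$.*

This is the existence and computability of universal Gröbner bases [25, Chapters 1 and 3]. Apply it to the ideal generated by the polynomials $\sum_is_ie_i$, where $s$ ranges over the syzygies and the new unknowns $e_i$ have $w$-degree $0$. The ideal is homogeneous in $x$ and in $e$, so all $w$ are allowed. Keep the basis elements that are linear in $e$.

**(H)** *If $F\in\mathbb Q[x]$ is non-zero and no $\operatorname{in}_wF$, $w\in\mathbb Z^n$, has a zero in $\mathbb R_{>0}^n$, then $FE\in\mathbb N[x]\setminus\{0\}$ for some $E\in\mathbb Q[x]$.*

This is Handelman's theorem [21]; see also [22]. It is usually stated for real Laurent polynomials and real $w$. Every initial form is attained at an integer $w$, and negative exponents can be cleared. The multiplier can be taken rational, because its coefficients are constrained by rational linear inequalities.

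**Theorem 17.** *The following are equivalent, and it is decidable whether they hold.*

1. *The quasi-identity (5) holds in every semifield.*
2. *It holds in $\mathbb T$ and in every floating-point semifield.*
3. *It holds in $\mathbb T$, and for all $w\in\mathbb Z^n$ and $a\in\mathbb R_{>0}^n$ there is $s\in\mathcal G$ with $(\operatorname{in}_ws)_0(a)\ne0$.*

PROOF. Clearly 1 implies 2.

*From 2 to 3.* Fix $w$ and $a$. Let $\Lambda$ be the localization of $\mathbb R[t,y_1,\dots,y_n]$ at the point $(0,a)$, with maximal ideal $\mathfrak m$. Substitute $x_j=t^{w_j}y_j$. A non-zero $f\in\mathbb N[x]$ becomes $t^{v_w(f)}\tilde f$, where $\tilde f$ is a polynomial with $\tilde f(0,a)>0$. Hence $d_i$ becomes an element $\delta_i$ of $\Lambda$. If $v_w(f_i)\ne v_w(g_i)$, then $\delta_i$ is a unit. Otherwise it is a unit multiple of $\tilde f_i-\tilde g_i$.

Suppose that $\delta_0$ is not in the ideal $I=(\delta_1,\dots,\delta_m)$. By Krull's intersection theorem, $\delta_0\notin I+\mathfrak m^k$ for some $k$. Then $R=\Lambda/(I+\mathfrak m^k)$ is a non-zero finite-dimensional local algebra with residue field $\mathbb R$. In $\mathbb F(R,t)$, the value of $f$ at $x_j=(y_j,w_j)$ is $(\tilde f,v_w(f))$. So $f_i=g_i$ at this point exactly when $\delta_i=0$ in $R$. The point violates (5), contrary to 2.

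Thus $\sum_ir_i\delta_i=0$ for some $r_i\in\mathbb R[t,y]$ with $r_0(0,a)\ne0$. Expanding the coefficients in a basis of $\mathbb R$ over $\mathbb Q$, we may take the $r_i$ rational. Substitute back $y_j=t^{-w_j}x_j$ and write
$$r_i=\sum_{l\in\mathbb Z}t^{-l}s_i^{(l)}(x).$$
Each $s^{(l)}$ is a syzygy. A monomial $t^hy^\alpha$ contributes $x^\alpha$ to the index $l=w\cdot\alpha-h$. Hence all monomials of $s^{(l)}$ have $w$-degree at least $l$, with equality exactly for those that come from $h=0$.

The parts of $w$-degree $l$ of the polynomials $s_0^{(l)}$ therefore sum to $r_0(0,x)$. One of them is non-zero at $a$, and it is then the $0$th entry of $\operatorname{in}_ws^{(l)}$. Condition 3 follows from (G).

*From 3 to 1.* Let $\mathcal Q\subseteq\mathbb Q(x)$ be the semifield of fractions $F/G$ with $F,G\in\mathbb N[x]$ and $G\ne0$. A solution in $K^\times$ of the premises of (5) defines a homomorphism $\pi:\mathcal Q\to K$. We must show that $z=\pi(f_0/g_0)$ equals $1$.

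In a semifield, write $p\preceq q$ if $q=p+r$ for some $r$. Let
$$\mathcal B=\{p\in\mathcal Q: p\preceq N\text{ for some }N\in\mathbb N\},\qquad \mathcal O=\mathcal B-\mathcal B.$$
Then $\mathcal B$ is a semiring containing $\mathbb Q_{\ge0}$, and $\mathcal O$ is a subring of $\mathbb Q(x)$. We proceed in four steps.

*Step 1. Let $F\in\mathbb Q[x]$ and $G\in\mathbb N[x]$ be non-zero, with $v_w(F/G)\ge0$ for all $w$. Then $F/G\in\mathcal O$. If $F\in\mathbb N[x]$, then $F/G\in\mathcal B$.*

Let $x^\alpha$ occur in $F$. By rational separation, $\alpha$ is a rational convex combination of exponents of $G$. So $x^{k\alpha}$ occurs in $G^k$ for some $k\geq1$, and $p=x^\alpha/G$ satisfies $p^k\preceq1$. With $\sigma=1+p+\dots+p^{k-1}$ we have $p\sigma\preceq(1+p^k)\sigma$. Hence $p\preceq1+p^k\preceq2$. The claim follows by taking linear combinations.

*Step 2. There is a positive integer $M$ with $z\preceq M$ and $z^{-1}\preceq M$.*

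Put $\ell_i(w)=|v_w(f_i/g_i)|$. The value of $f$ at $w$ in $\mathbb T$ is $v_w(f)$. Since (5) holds in $\mathbb T$, the function $\ell_0$ vanishes at every integer point where $\ell_1,\dots,\ell_m$ vanish.

Cover $\mathbb R^n$ by finitely many rational polyhedral cones on which all $\ell_i$ are linear. Checking on their finitely many integer generators, we find an integer $k$ with $\ell_0\le k\sum_{i\ge1}\ell_i$. The element
$$u=\prod_{i\ge1}\left(\frac{f_i}{g_i}+\frac{g_i}{f_i}\right)$$
has $v_w(u)=-\sum_{i\ge1}\ell_i(w)$. By Step 1, both $(f_0/g_0)u^{-k}$ and $(g_0/f_0)u^{-k}$ lie in $\mathcal B$. Since $\pi(u)=2^m$, the claim follows.

*Step 3. There is a positive integer $N$ with*
$$z+N(1+z)=1+N(1+z).\tag{7}$$

For $p,p'\in\mathcal B$, write $p\sim p'$ if $\pi(p+r)=\pi(p'+r)$ for some $r\in\mathcal B$. This is a congruence of $\mathcal B$, and $p+r\sim p'+r$ implies $p\sim p'$. Therefore $J=\{p-p':p\sim p'\}$ is an ideal of $\mathcal O$, and $p-p'\in J$ implies $p\sim p'$. The premises give $d_1,\dots,d_m\in J$.

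For $s\in\mathcal G$, let $|s|$ be the sum of the monomials occurring in $s$, each with coefficient $1$. Every $s_i/|s|$ lies in $\mathcal O$, so the syzygy shows that $(s_0/|s|)d_0\in J$. Hence $qd_0\in J$, where
$$q=\sum_{s\in\mathcal G}\left(\frac{s_0}{|s|}\right)^2=\frac FG,\qquad G=\prod_{s\in\mathcal G}|s|^2.$$
For every $w$, all monomials of $F$ have $w$-degree at least $v_w(G)$. The part of $F$ of exactly that degree is
$$\operatorname{in}_wG\cdot\sum_{s\in\mathcal G}\left(\frac{(\operatorname{in}_ws)_0}{\operatorname{in}_w|s|}\right)^2.$$
By condition 3, it is positive on $\mathbb R_{>0}^n$. Thus $v_w(F)=v_w(G)$ for all $w$, and (H) provides a multiplier $E$ for $F$.

By Step 1, $q^{-1}=GE/(FE)$ lies in $\mathcal O$. Consequently $d_0\in J$, that is, $f_0/(f_0+g_0)\sim g_0/(f_0+g_0)$. The element $r\in\mathcal B$ witnessing this can be enlarged to a positive integer $N$. Multiplying the resulting equation in $K$ by $1+z$ gives (7).

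*Step 4. We have $z=1$.*

Put $N'=N(1+M)$. By Step 2, $N(1+z)\preceq N'$ and $N(1+z)\preceq N'z$. Hence (7) implies
$$z+N'=1+N',\qquad z+N'z=1+N'z.$$
Applying each of these $N'$ times, we get $N'z+N'=2N'$ and $2N'z=N'+N'z$. So $2N'z=2N'$, and $z=1$.

*Decidability.* Validity of (5) in $\mathbb T$ is a sentence of Presburger arithmetic. The vectors $\operatorname{in}_ws$, $s\in\mathcal G$, depend only on the signs of finitely many rational linear forms in $w$, and the possible sign patterns can be listed. For each pattern, the rest of condition 3 says that finitely many rational polynomials have no common positive zero. This is decidable by Tarski's theorem. □

We can now state the main result on the implication problem.

**Theorem 18.** *Let $\Sigma\cup\{\tau\}$ be a finite set of statements about variables with fixed finite outcome spaces. The following are equivalent, and it is decidable whether they hold.*

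1. *$\Sigma\vdash\tau$.*
2. *$\Sigma\models_K\tau$ for every semifield $K$.*
3. *$\Sigma\models_K\tau$ for $K=\mathbb T$ and for every floating-point semifield $K$.*

PROOF. Conditions 1 and 2 are equivalent by Theorem 14. Both 2 and 3 imply $\Sigma\models_{\mathbb B}\tau$, which can be checked by listing all teams. If this check succeeds, apply Theorem 17 to the quasi-identities of Lemma 15. □

## 6. Teams, ranking functions and probabilities

In this section we identify what each classical semantics adds to the basic rules.

**Definition 19.** Let $X$ and $Y$ be binary, and let $Z$ have any finite value set.

- **Rectangle:** if all four values of $XY$ are possible, infer $X\perp Y$.
- **Idempotence:** if $U$ has five values $a,b,c,d,e$, all possible, then from (6) and $ab\doteq ce$ infer $ab\doteq c\{d,e\}$.
- **Association:** if the values $10$ and $01$ of $XY$ are possible, then from $X\perp Y$, $X\perp Y\mid Z$ and $X\perp Z\mid X\ne Y$ infer $X\perp Z$.

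**Theorem 20.** *For fixed finite outcome spaces, the basic rules together with Rectangle, Idempotence or Association are sound and complete for $\models_{\mathbb B}$, $\models_{\mathbb T}$ or $\models_{\mathbb R_{\ge0}}$, respectively.*

PROOF. In each case we check that the rule is valid in the stated semifield. By Theorem 14, it then suffices to show that every implication valid there is valid in each $K$ that validates the rule.

*Teams.* Rectangle is valid in $\mathbb B$. If it is valid in $K$, weights proportional to $1,1,1,r$ show that every $r\in K^\times$ equals $1$. So $K=\mathbb B$.

*Ranking functions.* The premises of Idempotence say that the five weights are equal. The rule is thus valid in $K$ exactly when $1+1=1$, as is the case in $\mathbb T$. By Lemma 15, it remains to show that the quasi-identities of $\mathbb T$ hold in every such $K$. Step 2 above used only validity in $\mathbb T$, and it now gives $z\preceq1\preceq z$. Hence $z=z+1=1$.

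*Probabilities.* Assume the premises of Association. For possible $z$, put $\alpha_z=P(X=1\mid z)$ and $\beta_z=P(Y=1\mid z)$. The last two independencies give
$$\alpha_z(1-\beta_z)=\lambda(1-\alpha_z)\beta_z$$
for a constant $\lambda>0$. So $\alpha_z=\lambda\beta_z/(1-\beta_z+\lambda\beta_z)$ is a strictly increasing function of $\beta_z$. Since $\operatorname{Cov}(\alpha_Z,\beta_Z)=\operatorname{Cov}(X,Y)=0$, both are constant. Thus $X\perp Z$, and the rule is valid.

Now let Association be valid in $K$. Take finitely many $p_z\in K^\times$ and $t_z\in K$, not all $t_z$ zero. Apply the rule to weights proportional to $p_zt_z^{x+y}$. All premises except $X\perp Y$ hold automatically, and we obtain
$$\Big(\sum p_z\Big)\Big(\sum p_zt_z^2\Big)=\Big(\sum p_zt_z\Big)^2\quad\Longrightarrow\quad\text{all }t_z\text{ are equal}.\tag{8}$$

First, addition in $K$ is cancellative. Let $u+w=v+w$, where we may assume $u,w\ne0$. Put $p=(u+v)w/u^2$. Since $pu=w+vw/u$, we have $pu+v=(p+1)u$. Also
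$$pu^2+v^2=uw+v(w+v)=vw+u(w+v)=(p+1)u^2.$$
So (8), with weights $p,1$ and values $u,v$, gives $u=v$. Thus $K$ embeds in its ring of differences $A$.

Second, for $p_i\in K^\times$ and $h_i\in A$,
$$\sum p_ih_i^2=0\quad\Longrightarrow\quad\text{all }h_i=0.\tag{9}$$
To see this, write $h_i=u_i-v_i$ with $u_i,v_i\in K^\times$, and put $g=\sum_i(u_i+v_i)$. The values $g+h_i$ and $g-h_i$ lie in $K^\times$. With weight $p_i$ each, they satisfy the hypothesis of (8). Hence $2h_i=0$, and $2$ is invertible. In particular, $A$ has no non-zero nilpotent elements.

Suppose now that a $K$-distribution $P$ satisfies $\Sigma$ but not $\tau$. If $\tau$ is an atom, let $h\in A$ be the difference of the two sides of a violated instance of (1). Otherwise let $h=1$. Let $C$ be the set of finite sums of elements $pg^2$ with $p\in K$ and $g\in A$. It contains the squares and is closed under sums and products. By (9), $-h^{2k}\notin C$ for all $k\ge0$.

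Under these conditions, the abstract Positivstellensatz [26, Proposition 4.4.1] gives a homomorphism $\rho$ from $A$ to a real closed field with $\rho(C)\ge0$ and $\rho(h)\ne0$. Elements of $K^\times$ are units, so their images are positive. Hence $\rho\circ P$ has the support of $P$, satisfies $\Sigma$ and violates $\tau$. The existence of such a distribution is a first-order sentence about ordered fields. By Tarski's transfer principle, one exists over $\mathbb R$. □

In particular, let $\Sigma$ be the set of local independence statements of an LDAG. The basic rules with Association derive exactly the CSI statements that the LDAG implies for all probability distributions, with zeros allowed. Conjecture 1 of [4] concerns a different system, without new variables, and we make no claim about it.

## 7. Conclusion

We studied the inferences about context-specific independence that are common to all positive commutative semifields, for variables with fixed finite outcome spaces. A short list of qualitative rules forces an independence relation to come from a semifield-valued measure. These rules derive exactly the common inferences, and derivability is decidable although the number of auxiliary variables is unrestricted. Teams, ranking functions and probability distributions each add one rule schema.

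We have not determined the complexity of the decision problem or the length of shortest derivations. It would also be useful to bound the dimension of the algebra $R$ needed for a counterexample, and to find classes of premises for which the classical semantics already supply all counterexamples.
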